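# An Exact Identification Threshold for Average Treatment Effects with Many Confounders Missing Not at Random

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $p$ confounders, each with $m$ levels, are subject to outcome-independent missingness (OIM). The completeness condition used to identify the average treatment effect (ATE) then requires an outcome with $K\ge m^p$ levels. We ask what is needed when the missingness mechanism has low rank *across missingness patterns*: given treatment and confounders, the missingness indicators follow a mixture of $\rho$ product distributions. Each indicator may depend arbitrarily on all confounders, including the one it hides. For fixed $m$ and $K$, all large $p$, and every $\rho$, we prove that the ATE is generically identified if and only if

$$\rho(p+1)<\sum_{t=0}^{p}\binom pt\min\Big(1,\frac{K}{m^t}\Big).$$

In this model, having more incomplete confounders helps identification. A binary outcome suffices for confounders with any number of levels, provided there are enough of them. For fixed $K$ and $\rho$ and large $m$, we determine the required number to within one; it is asymptotic to $m\log m$. Without OIM, the threshold for the full-data law is $\rho(p+1)<(1+1/m)^p$.

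**Keywords:** outcome-independent missingness; self-censoring; generic identification; latent classes; low-rank tensors

## 1 Introduction

Adjustment for confounding requires the population distribution of the confounders. When respondents withhold an item because of its value, as they may with income or education, the confounders are missing not at random, and complete cases do not reveal this distribution.

Yang et al. (2019) recover it by assuming that missingness is independent of the outcome given treatment and confounders. They derive one integral equation for each missingness pattern and solve the equations separately. In the worst pattern, the outcome must distinguish all values of the confounder vector. With categorical data this requires $K\ge m^p$.

To accommodate binary outcomes, D. Li (2025) proposes a low-rank assumption on the missingness mechanism. It says that the inverse probability of being a complete case is the conditional mean of a function of the outcome. For a binary outcome, this confines a function of all the confounders to a two-dimensional space determined by the outcome regression. The resulting equation pools the incomplete cases and does not use their partially observed confounders.

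The missingness mechanism has two arguments, the confounder value and the pattern. We ask what happens if low rank is imposed on the pattern and the dependence on the confounders is left free. Rank $\rho$ then means that items are withheld independently given treatment, confounders, and a latent variable with $\rho$ values. The equations for different patterns now share their unknowns. Per confounder value, the number of unknowns grows linearly in $p$, and the number of equations grows exponentially. The equations are nonlinear and sparse, so this comparison does not by itself establish identification. We prove that for large $p$ it gives exactly the right answer.

Our contribution has three parts. First, we obtain identification without excluding any confounder from the mechanism for any item. Counting arguments for incomplete tables go back at least to Fay (1986), but the general identification theorems we know rely on exclusions. Sadinle and Reiter (2017), Malinsky et al. (2022), and Tikka and Karvanen (2024) forbid an item from affecting its own missingness. So do Xie et al. (2026), whose latent-variable model is the closest to ours. Y. Li et al. (2023) allow such self-censoring but exclude the other incomplete items. Self-censoring rules out identification at *every* law (Nabi et al., 2020), so our results concern almost every law.

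Second, we locate the boundary exactly. In each treatment arm, the observed table is a mixture of $\rho m^p$ product distributions with prescribed zeros. Arguments based on Kruskal's theorem, such as those of Allman et al. (2009), handle a number of components of roughly the square root of the table size, which is far too few here. We instead adapt the stationarity argument of Ådlandsvik (1988), Nenashev (2017), and Blomenhofer and Casarotti (2023, 2025). The last authors work with invariant varieties in an irreducible representation. Each of our components spans only a small part of the table, so that argument gives only local information. We combine it with a matching argument and a double count, leaving an exponentially narrow window around the threshold. A theorem of Mahler (1957) shows that this window eventually contains no integer.

Third, we quantify what OIM adds. With a $K$-level outcome, it multiplies the largest identifiable rank by about $K$. For smaller ranks, the full-data law is generically identified without OIM.

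Section 2 sets up the model, Section 3 states the identification results, Section 4 treats estimation and inference, and Section 5 concludes. Proofs are in the Supplementary material.

## 2 Setup

### 2.1 Notation

Write $[m]=\{1,\dots,m\}$. For $S\subseteq[p]$, let $x_S$ and $x_{-S}$ be the coordinates of $x$ inside and outside $S$, and let $\xi^S=\prod_{j\in S}\xi_j$. The *cell* $C(x,S)$ is the set of $x'\in[m]^p$ with $x'_{-S}=x_{-S}$. Its *order* is $|S|$. Thus a cell is what we see of $x$ when the items in $S$ are missing.

Let $e_1,\dots,e_m,e_*$ be the standard basis of $\mathbb R^{m+1}$. For $C=C(x,S)$, let $e_C$ be the tensor product with factor $e_*$ in each position $j\in S$ and $e_{x_j}$ elsewhere. Vectors in $\mathbb R^K$ are in *general position* if any $K$ or fewer of them are linearly independent.

### 2.2 Framework and assumptions

Let $A\in\{0,1\}$ be the treatment and $X\in[m]^p$ the confounders, with $m\ge2$. The potential outcomes $Y(0),Y(1)$ take values in a set of $K\ge2$ real numbers, and $Y=Y(A)$. Let $R_j=1$ if $X_j$ is recorded and $R_j=0$ otherwise. We observe independent copies of $\mathcal O=(A,X_R,Y,R)$, where $X_R$ lists the recorded items. The target is $\tau=\mathbb E[Y(1)-Y(0)]$.

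**Assumption 1.** *(Unconfoundedness)* $\{Y(0),Y(1)\}\perp\!\!\!\perp A\mid X$.

**Assumption 2.** *(OIM)* $\{Y(0),Y(1)\}\perp\!\!\!\perp R\mid(A,X)$.

**Assumption 3.** *(Positivity)* $P(A=a,X=x,R=1_p)>0$ for all $a,x$, where $1_p$ is the vector of ones.

**Assumption 4.** *(Low rank across patterns)* There are $w_{axu}\ge0$ and $\pi_{axuj}\in[0,1]$ such that

$$P(A=a,X=x,R=r)=\sum_{u=1}^{\rho}w_{axu}\prod_{j=1}^p\pi_{axuj}^{r_j}(1-\pi_{axuj})^{1-r_j}.\tag{1}$$

Let $c_a(x)\in\mathbb R^K$ be the probability vector of $Y$ given $A=a,X=x$, and let $\mu_a(x)$ be its mean. Then

$$\tau=\sum_xP(X=x)\{\mu_1(x)-\mu_0(x)\}.$$

The *full-data law* is the law of $(A,X,Y,R)$. The model $\mathcal M_\rho$ consists of the full-data laws allowed by Assumptions 1–4. It is parametrized by $(c,w,\pi)$, subject only to normalization and positivity.

**Remark 1.** The causal diagram in D. Li (2025, Figure 1) has an unmeasured common cause $U$ of treatment and missingness. Assumption 4 holds if $U$ has $\rho$ values and $R_1,\dots,R_p$ are independent given $(A,X,U)$. Even for $\rho=1$, the complete-case probability is an unrestricted function of $(a,x)$.

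**Definition 1.** The full-data law is *generically identified* if, for Lebesgue-almost every $(c,w,\pi)$, no other law in $\mathcal M_\rho$ gives the same law of $\mathcal O$. The ATE is *generically unidentified* if, for almost every $(c,w,\pi)$, the values of $\tau$ compatible with the law of $\mathcal O$ contain an open interval.

Only the true parameter is required to be generic. The competing law may be any member of $\mathcal M_\rho$.

**Remark 2.** Exceptional laws exist. Suppose that, given $A$, the outcome and the $p$ pairs $(X_j,R_j)$ are mutually independent. Then the data say nothing about the law of $X_j$ given $R_j=0$.

## 3 Identification

### 3.1 Identification under a simple scenario

Let $\xi_{Sa}(x)$ be the odds, given $A=a$ and $X=x$, that exactly the items in $S$ are missing rather than none. The pattern equations of Yang et al. (2019) are

$$P(A=a,X_{-S}=x_{-S},Y=y,\text{ exactly }S\text{ missing})=\sum_{x_S}\xi_{Sa}(x)\,P(A=a,X=x,Y=y,R=1_p).\tag{2}$$

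Take $\rho=1$. Then $\xi_{Sa}(x)=\prod_{j\in S}\xi_{\{j\}a}(x)$. If $K\ge m$ and the vectors $c_a(x)$ are in general position, the equations with $|S|=1$ determine all the odds.

Now take a binary outcome and three-level confounders. Each cell of order one gives two equations in three unknowns, and no pattern can be solved on its own. However, patterns of higher order add equations without adding unknowns. Each arm has $2(4^p-3^p)$ equations in $p3^p$ unknowns, so equations outnumber unknowns for $p\ge4$. The question is whether enough of these equations are independent, and whether their solution is unique.

### 3.2 Generalized identification

#### 3.2.1 The threshold

There are $\binom ptm^{p-t}$ cells of order $t$, and each supplies at most $\min(K,m^t)$ independent equations. The count per confounder value is therefore

$$N=\sum_{t=0}^p\binom pt\min\Big(1,\frac K{m^t}\Big).\tag{3}$$

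For $K\le m$, this is $N=1+K\{(1+1/m)^p-1\}$.

**Theorem 1.** *Fix $m,K\ge2$. There is $p_1=p_1(m,K)$ such that the following holds for all $p\ge p_1$ and all $\rho\ge1$. If $\rho(p+1)<N$, the full-data law, and hence the ATE, is generically identified in $\mathcal M_\rho$. Otherwise the ATE is generically unidentified.*

The proof is in S.4. It rests on two results with explicit constants.

Let $D$ be the dimension of the set of sums of $\rho$ rank-one tensors in $(\mathbb R^2)^{\otimes p}$. Catalisano et al. (2011) proved that $D=\min\{\rho(p+1),2^p\}$, except that $D=14$ when $(p,\rho)=(4,3)$.

**Theorem 2.** *If $D>N$, the ATE is generically unidentified in $\mathcal M_\rho$.*

**Theorem 3.** *Let $\varepsilon=Kp^5m^{-p/(2m+2)}$, and suppose that $p\ge30(m+1)$ and $\varepsilon\le1$. If $\rho(p+1)<N-\varepsilon$, the full-data law is generically identified in $\mathcal M_\rho$.*

The proofs are in S.3 and S.4. The constant $p_1$ in Theorem 1 is ineffective. Under the explicit side conditions of Theorem 3, however, Theorems 2 and 3 leave at most one value of $\rho$ undecided.

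#### 3.2.2 Two consequences

The first consequence concerns a coarse outcome and finely measured confounders.

**Corollary 1.** *Fix $K\ge2$ and $\rho\ge1$, and let $p_0$ be the least $p\ge1$ with $N\ge\rho(p+1)$. For all sufficiently large $m$, the ATE is generically unidentified when $p<p_0$, and the full-data law is generically identified when $p>p_0$. Moreover,*

$$p_0=m\{\log m+\log\log m+\log(\rho/K)+o(1)\}.$$

The second lets missingness depend on the outcome.

**Corollary 2.** *Drop Assumption 2, and impose Assumptions 3 and 4 with $(A,Y)$ in place of $A$. For fixed $m$, all sufficiently large $p$, and every $\rho$, the full-data law is generically identified if and only if $\rho(p+1)<(1+1/m)^p$.*

Both are proved in S.4.

#### 3.2.3 Sufficient conditions for identification

Fix an arm and suppress $a$. Call $z=(x,u)$ a *component* at $x$. In the interior of the parameter space, put

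$$\lambda_z=w_z\prod_j\pi_{zj},\qquad \xi_{zj}=(1-\pi_{zj})/\pi_{zj}.$$

The observed probabilities in the arm are the coordinates of

$$\Phi(\lambda,\xi)=\sum_{z=(x,u)}\lambda_zv_x(\xi_z),\qquad v_x(\eta)=c(x)\otimes\bigotimes_{j=1}^p(e_{x_j}+\eta_je_*).\tag{4}$$

Write $v_z=v_x(\xi_z)$, and let $\partial_j$ denote differentiation in the $j$th coordinate of the argument.

**Definition 2.** The pair $(c,\xi)$ is *second-order independent* if, for every component $z$, the following vectors are jointly linearly independent: $v_\zeta$ and $\partial_jv_\zeta$ for all components $\zeta$ and all $j$, together with $\partial_i\partial_jv_z$ for $i<j$.

**Proposition 1.** *Let $p\ge2$. If some real $(c,\xi)$ is second-order independent at rank $\rho$, then the full-data law is generically identified in $\mathcal M_{\rho'}$ for every $\rho'\le\rho$.*

This is a version, for our model, of the Hessian criterion of Chiantini et al. (2014). We prove it directly in S.1. The main work is to verify its hypothesis.

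**Proposition 2.** *Let $L=(p+1)\binom{p+1}2$. Suppose that an integer $s$ satisfies $2\le s\le p$, $m^s\ge K$, and*

$$K\sum_{t=1}^{s-1}\binom{p-1}{t-1}m^{-t}\le\rho,\tag{5}$$

$$N-\rho(p+1)>\frac{K\binom p2L}{\binom s2(m^s-K+1)}.\tag{6}$$

*Then some $(c,\xi)$ is second-order independent.*

The proof is in S.2.

For example, take a binary outcome and thirty three-level confounders. Completeness would require $3^{30}$ outcome levels. Here $N\approx11198.3$. With $s=6$, the left side of (5) is about $322.9$ and the right side of (6) is about $1148.4$, so both inequalities hold at $\rho=324$. The ATE is therefore generically identified for every $\rho\le324$. By Theorem 2, it is generically unidentified for every $\rho\ge362$.

**Remark 3.** Second-order independence survives the deletion of components. The sufficient conditions therefore also apply when $X$ is supported on a subset of $[m]^p$, with Assumption 3 imposed on that subset. This covers unequal numbers of levels and structural zeros. Discrete covariates that are always observed can be handled by stratification.

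## 4 Estimation and inference

Let $\vartheta$ be free coordinates for $(c,w,\pi)$, with observed-data score $\dot\ell(\mathcal O)$ and information matrix $I$. Let $\hat\vartheta$ maximize the observed-data likelihood over the closed parameter space, and set $\hat\tau=\tau(\hat\vartheta)$.

**Theorem 4.** *Under the hypothesis of Proposition 1, for almost every parameter, $I$ is nonsingular and*

$$\sqrt n(\hat\tau-\tau)=\frac1{\sqrt n}\sum_{i=1}^n\nabla\tau^\top I^{-1}\dot\ell(\mathcal O_i)+o_P(1).$$

*The limiting variance $\nabla\tau^\top I^{-1}\nabla\tau$ is the efficiency bound in $\mathcal M_\rho$. The likelihood-ratio statistic against the unrestricted multinomial model is asymptotically chi-squared with*

$$2K(m+1)^p-2\{K-1+\rho(p+1)\}m^p$$

*degrees of freedom.*

The proof is in S.5. The hypothesis holds in every identified case of Theorem 1, Theorem 3 and Corollary 1. Here $n\to\infty$ with $m,p,K,\rho$ fixed.

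## 5 Conclusion

Under low rank across patterns, the missingness of each confounder carries information about the others. For large $p$, this information generically identifies the ATE exactly when the equations outnumber the unknowns, even with self-censoring and a binary outcome.

Three questions remain open. We do not know whether the count is sufficient for small $p$, although Proposition 1 reduces a sufficient condition to finitely many rank computations. We give no bound on the variance in Theorem 4, which may be very large because the model has a separate mechanism for each confounder value. Finally, a smaller parametric model may lie within our exceptional set, so its identification needs a separate argument.

## S Supplementary material

Complete cases identify $c$, so each arm can be treated separately with $c$ known. The observed probabilities fix the total mass of the arm, and (4) is homogeneous in $\lambda$. We may therefore ignore the normalization of $w$.

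A matrix with polynomial entries attains its maximal rank outside a proper algebraic set. Hence every sum or intersection of subspaces below has an almost-everywhere constant dimension, which we call its generic dimension. In computing it, we let $c$ and $\xi$ take arbitrary real values. Rescaling a vector $c(x)$ changes none of these subspaces, so the generic dimensions are also attained at almost all probability vectors.

For $\eta\in\mathbb R^p$, define

$$\mathcal T_x(\eta)=\operatorname{span}\{v_x(\eta),\partial_1v_x(\eta),\dots,\partial_pv_x(\eta)\},$$

$$\mathcal T^{(2)}_x(\eta)=\mathcal T_x(\eta)+\operatorname{span}\{\partial_i\partial_jv_x(\eta):i<j\}.$$

If $c(x)\ne0$, the $2^p$ mixed derivatives of $v_x$ at $\eta$ are linearly independent. The image of the differential $d\Phi$ is

$$\mathcal W(\xi)=\sum_{z=(x,u)}\mathcal T_x(\xi_z),$$

which does not depend on $\lambda$. It lies in

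$$\mathcal E=\operatorname{span}\{c(x)\otimes e_C:\ C\text{ a cell},\ x\in C\}.$$

For $c$ in general position, $\dim\mathcal E=Nm^p$. Let $\mathcal E_{\ge s}$ be the part of $\mathcal E$ supported on cells of order at least $s$. The arguments in S.1 and S.2 also hold for $K=1$.

### S.1 Proof of Proposition 1

Second-order independence is inherited by smaller ranks, so it suffices to treat rank $\rho$. If it holds somewhere, it holds almost everywhere. Fix $c$ for which it holds at almost every $\xi$. Let $d=\rho(p+1)m^p$ be the number of parameters in the arm.

We use three facts about semialgebraic sets (van den Dries, 1998). Semialgebraic maps do not increase dimension. A semialgebraic set of positive measure has nonempty interior. A semialgebraic relation whose domain has nonempty interior admits a $C^1$ selection on some open ball.

In the coordinates $(w,\pi)$, the map $\Phi$ is polynomial on the closed parameter space. Let $\Theta_0$ consist of the boundary points and the points where second-order independence fails, and let $\Theta_1$ be its complement. Then $\dim\Phi(\Theta_0)<d$, whereas $\Phi$ is an immersion on $\Theta_1$. Hence the points of $\Theta_1$ that share their image with a point of $\Theta_0$ form a null set.

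Suppose that generic identification fails. Then there is a $C^1$ map $\Psi(\lambda,\xi)=(\lambda',\xi')$ from an open ball in $\Theta_1$ into $\Theta_1$ such that $\Phi\circ\Psi=\Phi$ and $\Psi$ is nowhere a relabeling of the classes $u$ within each $x$. Write $v'_z=v_x(\xi'_z)$. Both differentials of $\Phi$ have rank $d$, so the chain rule gives $\mathcal W(\xi')=\mathcal W(\xi)$.

*Step 1: $\xi'$ does not depend on $\lambda$.* Hold $\xi$ fixed. For each $z$ and $i$, the vector $\partial_iv'_z$ remains in the fixed subspace $\mathcal W(\xi)$ as $\lambda$ varies. Differentiating in a coordinate of $\lambda$, denoted by a dot, gives

$$\sum_{j\ne i}\dot\xi'_{zj}\,\partial_i\partial_jv'_z\in\mathcal W(\xi)=\mathcal W(\xi').$$

Second-order independence at $\xi'$ forces $\dot\xi'_{zj}=0$ for all $j\ne i$. Since $i$ is arbitrary and $p\ge2$, we get $\dot\xi'=0$.

*Step 2: the components agree.* Differentiate the identity $\sum_z\lambda_zv_z=\sum_z\lambda'_zv'_z$ in $\lambda$. By Step 1, the space $\mathcal H=\operatorname{span}\{v_z\}$ is contained in $\operatorname{span}\{v'_z\}$. The two spaces have equal dimension, so they coincide.

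Fix $\zeta=(x,u)$ and write $v'_\zeta=\sum_z\alpha_zv_z$, with $C^1$ coefficients. Differentiating in $\xi_{zj}$ gives

$$\alpha_z\,\partial_jv_z\in\mathcal T_x(\xi'_\zeta)+\mathcal H\qquad\text{for all }z,j.$$

Modulo $\mathcal H$, the right side has dimension $p$, and all the vectors $\partial_jv_z$ are independent. Thus exactly one $\alpha_z$ is nonzero.

The cells of order zero show that this $z$ is a component at $x$ and that $\alpha_z=1$. The cells of order one give $\xi'_\zeta=\xi_z$. By linear independence, $\zeta\mapsto z$ is a bijection and $\lambda'_\zeta=\lambda_z$. So $\Psi$ is a relabeling, a contradiction. ∎

### S.2 Proof of Proposition 2

For $x\in[m]^p$ and $i<j$, define

$$\mathcal U_{x,ij}=\operatorname{span}\{c(x)\otimes e_{C(x,S)}:S\supseteq\{i,j\}\}.$$

This space has dimension $2^{p-2}$. The first lemma shows that, if second-order independence fails, at most $L$ dimensions of one such space lie outside $\mathcal W$.

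**Lemma S1.** *Fix $c$ with every $c(x)\ne0$. If second-order independence fails for all $\xi$, there are $x$ and $i<j$ such that, for almost every $\xi$,*

$$\dim\{\mathcal W(\xi)+\mathcal U_{x,ij}\}-\dim\mathcal W(\xi)\le L.\tag{S1}$$

*Proof. Step 1: stationarity.* Second-order independence holds exactly when, for every $z=(x,u)$, the space $\mathcal T^{(2)}_x(\xi_z)$ meets the sum of the other components' spaces $\mathcal T$ only in zero. So for some component $z_0=(x,u)$, this intersection is nonzero almost everywhere. Write $\eta=\xi_{z_0}$.

Let $\mathcal B$ be a finite list of points of $[m]^p$, with repetitions allowed. Give each entry its own parameter in $\mathbb R^p$, and let $\mathcal W_{\mathcal B}(\xi_{\mathcal B})$ be the sum of the corresponding spaces $\mathcal T$. Let $h(\mathcal B)$ be the generic dimension of

$$\mathcal T^{(2)}_x(\eta)\cap\mathcal W_{\mathcal B}(\xi_{\mathcal B}).\tag{S2}$$

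Start with the list of all components other than $z_0$. As long as appending some point increases $h$, append one such point. Since $1\le h\le1+\binom{p+1}2$, the process stops after at most $\binom{p+1}2$ additions. Let $\mathcal B$ be the final list.

Take an entry of $\mathcal B$ and append a duplicate with a fresh parameter. Almost everywhere, the intersection (S2) does not grow. By symmetry between the two copies, it does not shrink when the original entry is then deleted. Thus replacing one parameter by a fresh one leaves the *subspace* (S2) unchanged almost everywhere.

Replacing the parameters one at a time gives

$$\mathcal T^{(2)}_x(\eta)\cap\mathcal W_{\mathcal B}(\xi_{\mathcal B})=\mathcal T^{(2)}_x(\eta)\cap\mathcal W_{\mathcal B}(\xi'_{\mathcal B})$$

for almost every $(\eta,\xi_{\mathcal B},\xi'_{\mathcal B})$. By Fubini's theorem, for some $\eta$ there is a nonzero vector of $\mathcal T^{(2)}_x(\eta)$ in the linear space

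$$\mathcal V=\{b:\ b\in\mathcal W_{\mathcal B}(\xi'_{\mathcal B})\text{ for almost every }\xi'_{\mathcal B}\}.$$

*Step 2: invariance.* Let $g_j(\alpha,\beta)$ be the linear map acting on the $j$th factor $\mathbb R^{m+1}$ by

$$e_l\mapsto\alpha e_l+\beta e_*\quad(l\in[m]),\qquad e_*\mapsto e_*.$$

For $\alpha\ne0$, it maps each $\mathcal T_{x'}(\eta')$ onto the corresponding space with $\eta'_j$ replaced by $(\eta'_j+\beta)/\alpha$. This substitution preserves null sets, so $g_j(\alpha,\beta)\mathcal V\subseteq\mathcal V$. By continuity, the inclusion also holds for $\alpha=0$.

Apply $g_j(1,-\eta_j)$ for all $j$ to the vector from Step 1. This gives a nonzero vector

$$\sum_{|S|\le2}b_S\,c(x)\otimes e_{C(x,S)}\in\mathcal V.$$

Choose $S_0$ maximal under inclusion with $b_{S_0}\ne0$. Applying $g_j(0,0)$ for all $j\in S_0$ removes every other term. For any $S\supseteq S_0$, applying $g_j(0,1)$ for $j\in S\setminus S_0$ then shows that $c(x)\otimes e_{C(x,S)}\in\mathcal V$. Hence $\mathcal U_{x,ij}\subseteq\mathcal V$ for any pair $\{i,j\}\supseteq S_0$.

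Almost everywhere, therefore, $\mathcal W+\mathcal U_{x,ij}$ lies in the sum of $\mathcal W$ and the appended spaces. There are at most $\binom{p+1}2$ of these, each of dimension $p+1$. This proves (S1). ∎

The second lemma handles the cells of low order. Its specialization step follows the inductive method of Abo et al. (2009).

**Lemma S2.** *If $c$ is in general position and (5) holds, then $\mathcal W(\xi)+\mathcal E_{\ge s}=\mathcal E$ for almost every $\xi$.*

*Proof.* We use induction on $p$, with $s$ fixed. Condition (5) persists when $p$ decreases. For $p=0$, both $\mathcal W$ and $\mathcal E$ are the line spanned by the single vector $c$.

For the inductive step, it suffices to find one $\xi$ with the required rank. Work modulo $\mathcal E_{\ge s}$ and set $\xi_{zp}=0$ for every $z$.

For each $l\in[m]$, consider the vectors $v_z$ and $\partial_jv_z$ with $j<p$ and $x_p=l$. They are the vectors of a problem with $p-1$ confounders, tensored with $e_l$. By induction, for almost all values of the remaining parameters, these vectors together span the part of $\mathcal E$ on cells where item $p$ is observed.

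It remains to show that the vectors $\partial_pv_z$ span the part on cells where item $p$ is missing. Give each such cell of order $t<s$ a demand of $\min(K,m^t)$, spread equally over its $m^t$ points. Each cell sends at most one unit to each point. Each point lies in $\binom{p-1}{t-1}$ such cells of order $t$, so by (5) it receives at most $\rho$ units in total.

By the integrality of network flows, we can select $\min(K,m^t)$ distinct points in each of these cells, with no point selected more than $\rho$ times. Assign to each selected pair $(x,C)$ its own component $z$ at $x$. By general position, the selected vectors $c(x)\otimes e_C$ form a basis of the space to be spanned.

Each basis vector lies in the linear span of the values of its assigned vector

$$\partial_pv_z=\sum_{S\ni p}\xi_z^{S\setminus\{p\}}\,c(x)\otimes e_{C(x,S)}$$

as $\xi_z$ varies. Different components have separate parameters, and the determinant is multilinear. So the determinant of the assigned vectors $\partial_pv_z$ is a nonzero polynomial. Almost every choice of the remaining parameters therefore satisfies both spanning requirements. ∎

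*Proof of Proposition 2.* Suppose that second-order independence holds nowhere. Choose $(c,\xi)$ with coordinates algebraically independent over $\mathbb Q$. Then $c$ is in general position, and all the dimensions above take their generic values.

By Lemma S1, inequality (S1) holds for one triple $(x,i,j)$. The construction is symmetric under permutations of the confounders and of the levels of each confounder. These permutations act transitively on the pairs $(x,\{i,j\})$. Generic dimensions respect this symmetry, so (S1) holds for all of them.

List the cells of order at least $s$ as $C_1,\dots,C_M$, and put

$$\mathcal F_0=\mathcal W(\xi),\qquad\mathcal F_k=\mathcal F_{k-1}+\mathbb R^K\otimes e_{C_k}.$$

Since $m^s\ge K$, Lemma S2 gives $\mathcal F_M=\mathcal E$. Call $k$ *active* if $\mathcal F_k\ne\mathcal F_{k-1}$. Each step adds at most $K$ dimensions, and $\dim\mathcal W\le\rho(p+1)m^p$. So there are at least $\{N-\rho(p+1)\}m^p/K$ active indices.

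Count the triples $(k,x,\{i,j\})$ such that $x\in C_k$, items $i$ and $j$ are missing in $C_k$, and

$$c(x)\otimes e_{C_k}\notin\mathcal F_{k-1}.$$

For active $k$, the set $\{b\in\mathbb R^K:b\otimes e_{C_k}\in\mathcal F_{k-1}\}$ is a proper subspace, so it contains at most $K-1$ of the vectors $c(x)$. Each active index thus contributes at least $\binom s2(m^s-K+1)$ triples.

For fixed $(x,\{i,j\})$, the counted vectors lie in $\mathcal U_{x,ij}$. They enter the chain $(\mathcal F_k)$ at different steps, so they are independent modulo $\mathcal W$. By (S1), there are at most $L$ of them. Therefore

$$\frac{\{N-\rho(p+1)\}m^p}{K}\binom s2(m^s-K+1)\le m^p\binom p2L,$$

which contradicts (6). ∎

### S.3 Proof of Theorem 2

Work in arm $0$, with $c_0$ in general position. Let

$$q_x(S)=\sum_u\lambda_{xu}\xi_{xu}^S$$

be the probability that $A=0$, $X=x$, and exactly the items in $S$ are missing. The differential of $q=(q_x)_x$ has generic rank $Dm^p$, whereas $d\Phi$ has rank at most $Nm^p$. Since $D>N$,

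$$\ker d\Phi\not\subseteq\ker dq\quad\text{almost everywhere}.\tag{S3}$$

We must show that this ambiguity affects the law of $X$. For $\gamma\in\{1,2\}^p$, put $M_{x,\gamma}=\sum_S\gamma^Sq_x(S)$. In particular, $M_{x,1_p}=P(A=0,X=x)$. The inclusion

$$\ker d\Phi\subseteq\bigcap_x\ker dM_{x,1_p}\tag{S4}$$

is an equality of ranks of polynomial matrices. It therefore holds almost everywhere or fails almost everywhere.

Suppose that it holds. The substitution $\xi_{zj}\mapsto\gamma_j\xi_{zj}$ multiplies each coordinate of $\Phi$ by a nonzero constant and turns $M_{x,1_p}$ into $M_{x,\gamma}$. Hence (S4) holds almost everywhere with any $\gamma$ in place of $1_p$. The $2^p$ vectors $(\gamma^S)_S$ form a basis of $\mathbb R^{2^p}$, so $\ker d\Phi\subseteq\ker dq$. This contradicts (S3).

Thus (S4) fails almost everywhere. Near almost every point, $\Phi$ has constant rank. By the constant rank theorem, there is a smooth curve through the point along which $\Phi$ is constant and the vector $(P(A=0,X=x))_x$ has a nonzero derivative $(\delta_x)_x$.

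Keep $c_0$ and all parameters of arm $1$ fixed. The curve stays in $\mathcal M_\rho$ and preserves the law of $\mathcal O$, while

$$\dot\tau=\sum_x\delta_x\{\mu_1(x)-\mu_0(x)\}.$$

The vector $\delta$ was chosen without reference to $c_1$. Since $K\ge2$, we have $\dot\tau\ne0$ for almost every $c_1$. The values of $\tau$ along the curve then contain an open interval. The parameter sets involved are semialgebraic, hence measurable, so Fubini's theorem completes the proof. ∎

### S.4 Proofs of Theorems 1 and 3 and the corollaries

Write $G=(1+1/m)^p$ and $\kappa=p/(m+1)$, so that $\varepsilon=Kp^5m^{-\kappa/2}$.

*Proof of Theorem 3.* Let $s=\lceil\kappa/2\rceil\ge15$. The condition $\varepsilon\le1$ gives $m^s\ge Kp^5\ge2K$.

Let $Z$ be binomial with parameters $p$ and $1/(m+1)$. Then $\mathbb EZ=\kappa$ and $P(Z=t)=\binom ptm^{-t}/G$. Chernoff's bound gives $P(Z<s)\le e^{-\kappa/8}<0.03$. Since $G\ge e^\kappa$,

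$$N-\varepsilon\ge KG\,P(Z\ge s)-1\ge0.9KG.$$

Let $\rho^*$ be the largest integer with $\rho^*(p+1)<N-\varepsilon$. Then $\rho^*\ge\rho\ge1$, and

$$\rho^*\ge\frac{\rho^*+1}2\ge\frac{N-\varepsilon}{2(p+1)}\ge\frac{0.4KG}{p}.$$

Using $\binom{p-1}{t-1}=\frac tp\binom pt$, the left side of (5) equals

$$\frac{KG}p\,\mathbb E[Z\,\mathbb I\{Z<s\}]\le\frac{KG}p\cdot\frac\kappa2e^{-\kappa/8}\le\frac{0.36KG}p,$$

where the last step uses $\kappa\ge30$. So (5) holds at rank $\rho^*$.

Also $\binom p2L\le p^5$, $\binom s2\ge2$, and $m^s-K+1\ge m^s/2$. The right side of (6) is therefore at most $\varepsilon$, and (6) holds at rank $\rho^*$. Propositions 1 and 2 now give the result. ∎

*Proof of Theorem 1.* We use the following theorem of Mahler (1957). If $b$ is a positive algebraic number, $u>v\ge2$ are coprime integers, and $\delta>0$, then the distance from $b(u/v)^p$ to the nearest integer is less than $e^{-\delta p}$ for only finitely many $p$.

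By (3),

$$N=KG-\sum_{t:\,m^t<K}\binom pt(Km^{-t}-1).$$

Every $t$ in this sum is less than $K$, so $m^KN-Km^KG$ is an integer. If $N$ is within $\varepsilon$ of an integer, then $Km^KG$ is within $m^K\varepsilon$ of an integer. For fixed $m$ and $K$, this bound decays exponentially in $p$. Mahler's theorem, with $b=Km^K$ and $u/v=(m+1)/m$, shows that this happens for only finitely many $p$.

Take $p$ so large that $m^p>K$, the side conditions of Theorem 3 hold, and $N$ is farther than $\varepsilon$ from every integer. If $\rho(p+1)<N$, then $\rho(p+1)<N-\varepsilon$, and Theorem 3 applies. Otherwise $\rho(p+1)>N$. Since $m^p>K$ gives $2^p>N$, we have $D>N$, and Theorem 2 applies. ∎

*Proof of Corollary 1.* Take $m>K$, and put

$$\Delta(p)=1+K\{(1+1/m)^p-1\}-\rho(p+1).$$

For $1\le p<p_0$, we have $N<\min\{\rho(p+1),2^p\}$. For $p=4$ and large $m$, we also have $N<14$. So Theorem 2 applies for all $p<p_0$.

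The inequality $\Delta(p_0)\ge0$ implies $K(e^{p_0/m}-1)\ge\rho p_0$, and hence $p_0/m\to\infty$. For $p\ge p_0$ and large $m$,

$$\Delta(p+1)-\Delta(p)=\frac Km(1+1/m)^p-\rho\ge\rho(p_0/m-1)>1.$$

Thus $\Delta(p)>1$ for every $p>p_0$.

The quantity $\varepsilon=K\kappa^5(m+1)^5m^{-\kappa/2}$ decreases in $\kappa$ for $\kappa\ge30$. At $\kappa=30$, it tends to zero as $m\to\infty$. So for large $m$, Theorem 3 applies to every $p>p_0$.

Finally, $\Delta(p_0-1)<0\le\Delta(p_0)$ gives $K(1+1/m)^{p_0}=\rho p_0\{1+o(1)\}$. Taking logarithms yields $p_0\sim m\log m$, and substituting this back gives the stated expansion. ∎

*Proof of Corollary 2.* Each stratum $(A,Y)=(a,y)$ is an instance of (4) with $K=1$ and $c(x)=1$. For this instance, $N=(1+1/m)^p$. The sufficiency proofs and the use of Mahler's theorem apply unchanged. When $D>N$, the argument in S.3 gives a curve that preserves the observed law and changes $P(A=a,Y=y,X=x)$ for some $x$. ∎

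### S.5 Proof of Theorem 4

Take an interior parameter at which second-order independence and the uniqueness proved in S.1 hold in both arms. All observed probabilities are positive there.

A parameter direction that preserves the observed probabilities to first order preserves $c$, since $c$ is a smooth function of the complete-case probabilities. It then preserves $(\lambda,\xi)$, since $d\Phi$ is injective. Hence $I$ is nonsingular.

The closed parameter space is compact. Any point in it with the true observed law has the true complete-case probabilities, and so by S.1 it is a relabeling of the true parameter. It follows that $\hat\vartheta$ is consistent up to relabeling. It also follows that, near the true observed law, the model coincides with a smooth multinomial family with nonsingular information.

The function $\tau$ is polynomial and invariant under relabeling. The expansion, the efficiency bound and the chi-squared limit therefore follow from regular parametric likelihood theory (van der Vaart, 1998, Chapters 5, 8 and 16). The unrestricted model has dimension $2K(m+1)^p-1$, and $\mathcal M_\rho$ has dimension $2\{K-1+\rho(p+1)\}m^p-1$. Their difference is the stated number of degrees of freedom. ∎
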